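# Exact Channel Simulation with Side Information: How Much of the Wyner–Ziv Gain Survives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *exact* channel simulation when the decoder holds side information $Z$. Without side information, exactness costs nothing asymptotically. With it, matching schemes lower the rate from $I(X;Y)$ to $I(X;Y|Z)$, but their samples are exact only at the encoder. We ask how much of this gain survives when the decoder's sample must be exact.

If the output must have the target law given $(X,Z)$, and this pair has full support, none of the gain survives, whatever feedback is used. We determine the full forward–backward rate region.

Our main results concern the weaker requirement that the output have the target law given $X$ alone. For a Gaussian target, Gaussian side information either suffices by itself or saves a number of bits per coordinate that is bounded independently of the source. We determine the optimal high-dimensional cost within an absolute constant per coordinate, with and without feedback. For finite alphabets with full support, an exact one-way code attains the Wyner–Ziv rate if and only if binning is unnecessary.

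## 1 Introduction

In one-shot channel simulation, an encoder observes $X$ and sends bits from which a decoder, using common randomness, produces $Y\sim P_{Y|X}$. This can be done exactly with $I(X;Y)+\log(I(X;Y)+1)+5$ bits on average [4]. Exactness matters when later guarantees rely on the noise distribution, as they do in differential privacy.

Suppose now that the decoder also observes a variable $Z$ correlated with $X$. The Poisson matching lemma [5] and the importance matching lemma [6] let the encoder send only a hash of its sample. As in Wyner–Ziv coding [7], the rate drops to $I(X;Y|Z)$. Phan and Khisti [1] used ensemble rejection sampling to obtain such a scheme without the bias of importance sampling.

In these schemes the decoder sometimes selects the wrong proposal, so its output is biased even when the encoder's sample is not. The feedback step of [1, 6] corrects these errors, but its backward bits are left out of the reported rate. This leaves a basic question open: **can the decoder obtain an exact sample and still benefit from its side information?**

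One might expect rare errors to be cheap to repair, as they are in the point-to-point problem. We show that they are not. Our contributions are as follows.

1. When the output must be exact given $(X,Z)$, we determine the rate region for every channel and every source with full support. Each forward bit saved must be paid for by a backward bit (Theorem 4.1).
2. When the output need only be exact given $X$, we prove a general inequality for interactive protocols (Lemma 5.1). For Gaussian targets, it forces the transcript to describe $X$ accurately to an observer who has *no* side information. We give schemes that match our lower bounds within a constant per coordinate (Theorems 5.2 and 5.3).
3. For finite alphabets, we characterize when exact one-way simulation attains the Wyner–Ziv rate (Theorem 5.4).
4. We give a sufficient condition under which one feedback bit makes matching exact. It separates Laplace from Gaussian targets (Proposition 5.6).

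## 2 Related Work

*Channel Simulation.* Exact point-to-point simulation at rate $I(X;Y)$ goes back to [2, 3], and its one-shot cost is now known very precisely [4, 8, 9]. Haddadpour et al. [16] simulate one channel with another, and use Rényi-type data processing to prove infeasibility of exact simulation. Our one-way Gaussian bound is in that spirit.

*Distributed Compression.* Simulation with side information and vanishing error is treated in [10, 11, 12]. The closest exact result is Orlitsky's [13] (see also [14]): under full support, transmitting $X$ with zero error costs $H(X)$ bits even with interaction. Theorem 4.1 extends this to noisy channels. For general tasks, correlated inputs can help even at zero error [15]. When $Y=X$ our two notions of exactness coincide. To our knowledge, the rate bounds of Section 5 are new.

*Techniques.* The identity behind Lemma 5.1 is a conditional form of the formula for the sum of mutual and lautum information [18]. The monotonicity argument in Theorem 5.4 comes from area theorems for codes [19]. We also use an inequality of Haussler and Opper [20], and the method of completing a dominated law by sampling its residual [21, 22].

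## 3 Problem Setup

### 3.1 Protocols

Let $(X,Z)\sim P_{XZ}$ and fix a target channel $P_{Y|X}$. All spaces are standard Borel, and $\log$ has base 2. The quantities $I(X;Y|Z)$, $I(Y;Z)$ and $P_{Y|Z}$ always refer to the law $P_{XZ}P_{Y|X}$.

The encoder holds $X$ and the decoder holds $Z$. They share unlimited randomness $W$, independent of $(X,Z)$, which also contains any private coins.

Given $W$, a *protocol* is a binary tree. At each internal node, a designated party sends a bit computed from its input. The parties almost surely reach a leaf $T$, and the decoder outputs $Y=g(W,T,Z)$. The protocol is *one-way* if the decoder never speaks.

Let $R_f$ and $R_b$ be the expected numbers of forward and backward bits, and put $R=R_f+R_b$. We call $V=(W,T)$ the *public view*. The leaves are prefix-free, so
$$R\ge H(T|W)\ge I(X;V).\tag{1}$$
The inputs consistent with $V$ form a rectangle $A_V\times B_V$.

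### 3.2 Exactness

**Definition 3.1.** A protocol is *strongly exact* if its output has law $P_{Y|X}$ given $(X,Z)$. It is *weakly exact* if its output has law $P_{Y|X}$ given $X$.

Weak exactness is the usual definition of channel simulation, applied to the decoder's output. It allows the noise in $Z$ to serve as part of the simulated noise. It also allows errors at different values of $Z$ to cancel.

### 3.3 Conditions on the Side Information

**Definition 3.2.** The pair $(X,Z)$ has *full support* if $P_X\times P_Z\ll P_{XZ}$. For $X\in\mathbb R^d$, the side channel is *$\sigma_Z$-smooth* if it has a positive density $p(z|x)$ and, for every $z$, the function
$$x\mapsto \ln p(z|x)+\frac{|x|^2}{2\sigma_Z^2}$$
is convex and differentiable on $\mathbb R^d$.

Throughout, $G$ and $G'$ denote independent standard Gaussian vectors. The channel $Z=AX+\sigma_ZG$ is $\sigma_Z$-smooth whenever $\|A\|\le1$. This includes a noisy crop of an image.

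## 4 Strong Exactness

Call $(r_f,r_b)$ *achievable* if there are strongly exact protocols for $n$ i.i.d. copies with $\limsup R_f/n\le r_f$ and $\limsup R_b/n\le r_b$.

**Theorem 4.1.** *Suppose $(X,Z)$ has full support and $I(X;Y)<\infty$. Every strongly exact protocol satisfies*
$$R_f\ge I(X;Y|Z),\qquad R_f+R_b\ge I(X;Y).$$
*A pair $r_f,r_b\ge0$ is achievable if and only if it satisfies the same two inequalities.*

Proof: See Appendix B.

The total cost is therefore within $\log(I(X;Y)+1)+5$ bits of a code that ignores $Z$. The boundary of the region is attained by the feedback pattern of [1, 6], in which the decoder returns the unsent part of the index. No other verification method can lower the backward rate.

## 5 Weak Exactness

The proof of Theorem 4.1 freezes the value of $Z$. Weak exactness does not prescribe the output law at a fixed $Z$, so a different argument is needed.

### 5.1 A Resampling Inequality

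Draw $\tilde X$ from the conditional law of $X$ given $V$, independently of $(X,Z)$ given $V$.

**Lemma 5.1.** *Suppose the side channel has a positive density $p(z|x)$. Every weakly exact protocol with $R<\infty$ satisfies*
$$I(X;Y)\le R+I(X;Z|V),\tag{2}$$
$$I(X;Z|V)+D(P_{\tilde XY}\|P_{XY})\le \mathbb E\log\frac{p(Z|X)}{p(Z|\tilde X)}.\tag{3}$$

Proof: See Appendix C.

The input $\tilde X$ would have produced the same transcript and output as $X$. Under binning, $\tilde X$ is far from $X$. Inequality (3) permits this only if the side channel penalizes the substitution at least as heavily as the target channel does.

### 5.2 Gaussian Targets

Let $X\in\mathbb R^d$ have any law with finite second moment. Let the target be $\mathcal N(x,\sigma_Y^2I_d)$, and write
$$I_X(v)=I(X;X+\sqrt v\,G),\qquad \kappa=\sigma_Y^2/\sigma_Z^2.$$
Thus $I(X;Y)=I_X(\sigma_Y^2)$. Adding noise increases differential entropy, so
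$$0\le I_X(v)-I_X(cv)\le \tfrac d2\log c\qquad(c\ge1).\tag{4}$$

Consider $Z=X+\sigma_ZG$. If $\kappa\ge1$, the decoder adds noise to $Z$ and needs no message. If $\kappa<1$, matching operates at
$$I(X;Y|Z)\le\tfrac d2\log(1+1/\kappa),$$
however widely $X$ is spread. Exact simulation behaves differently. For $\kappa<1$, define
$$v_1=\frac{\sigma_Y^2}{1-\kappa},\qquad v_2=\frac{\sigma_Y^2}{(1-\kappa)^2}.$$

**Theorem 5.2.** *Suppose the side channel is $\sigma_Z$-smooth and $\kappa<1$. Every weakly exact protocol with $R<\infty$, with any number of rounds, satisfies*
$$\mathbb E\,|X-\mathbb E[X|V]|^2\le 9d\,v_2,\tag{5}$$
$$R\ge\max\Big\{I_X(v_2)-2d,\ \ I(X;Y)-\frac{4d\sqrt\kappa}{1-\kappa}\Big\}.\tag{6}$$
*If the protocol is one-way and $X'$ is an independent copy of $X$, then*
$$R\ \ge\ -\mathbb E\log\mathbb E\big[e^{-|X-X'|^2/(8v_1)}\,\big|\,X\big]\ \ge\ I_X(4v_1)\ \ge\ I_X(v_1)-d.\tag{7}$$

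**Theorem 5.3.** *Let $Z=X+\sigma_ZG$ and $\kappa<1$. There is a weakly exact one-way protocol with*
$$R\le I_X(v_1)+\log(I_X(v_1)+1)+5.$$
*For an absolute constant $C$, there is a weakly exact interactive protocol with*
$$R\le I_X(v_2)+C\Big(d+\log\frac1{1-\kappa}\Big).$$

Proofs: See Appendix D.

**Consequences.** By (6), the saving per coordinate is bounded in terms of $\kappa$ alone. It tends to zero as $\sigma_Y\to0$, whereas the saving from matching tends to $I(X;Z)/d$.

The bounds also measure the value of feedback. Take $X\sim\mathcal N(0,\rho^2I_d)$, and let $d\to\infty$ and then $\rho\to\infty$. The savings per coordinate relative to $I(X;Y)$ are as follows.

| Requirement | Saving per coordinate |
|---|---|
| Vanishing error | unbounded |
| Weakly exact, interactive | $\log\frac1{1-\kappa}+O(1)$ |
| Weakly exact, one-way | $\frac12\log\frac1{1-\kappa}+O(1)$ |
| Strongly exact, interactive | $0$ |

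**Interactive Scheme.** The decoder first sends a hashed noisy copy of $Z$. The encoder uses it to cancel part of the noise in $Z$, which leaves room for a much noisier forward message $U$. The output is $Y=\kappa Z+U$.

With this weight, the cross term in $|Y-X|^2-\kappa|Z-X|^2$ vanishes. The parties can therefore certify a bound on this quantity by exchanging a few bits. That bound keeps the law produced by hashing errors below the target density, so the errors can be compensated exactly.

### 5.3 Finite Alphabets

Let all alphabets be finite, with $P_X>0$ and $p(z|x)>0$. Put
$$\Lambda=\max_{z,x,x'}\frac{p(z|x)}{p(z|x')}.$$
Let $F$ range over random functions $\mathcal Z\to\mathcal Y$ satisfying the Markov chain $F-X-Z$. Define
$$R_{\rm WZ}=\min\{I(X;F|Z):\ (X,F(Z))\sim P_{XY}\},$$
$$R_{\rm nb}(\varepsilon)=\min\{I(X;F):\ D(P_{X,F(Z)}\|P_{XY})\le\varepsilon\}.$$

Matching applied to $F$ attains $R_{\rm WZ}$ with vanishing error. Simulating $F$ with no binning attains $R_{\rm nb}=R_{\rm nb}(0)$ exactly. The latter is the analogue of the rate with causal side information [17].

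Let $R_{\rm ex}$ be the infimum of $R/n$ over all $n$ and all weakly exact one-way protocols for $n$ i.i.d. copies.

**Theorem 5.4.** *For every $t\in(0,1)$,*
$$(1-t)R_{\rm WZ}+t\,R_{\rm nb}\Big(\frac{t\log\Lambda}{1-t}\Big)\ \le\ R_{\rm ex}\ \le\ R_{\rm nb}.\tag{8}$$
*Consequently, $R_{\rm ex}=R_{\rm WZ}$ if and only if $R_{\rm nb}=R_{\rm WZ}$. If the vectors $p(\cdot|x)$ are linearly independent, then $R_{\rm ex}>R_{\rm WZ}$ unless the target can be generated from $Z$ with no communication.*

Proof: See Appendix E.

The strict gap persists if exactness is relaxed to a Rényi divergence $o(n)$, of any fixed order $\alpha>1$, from $P_{XY}^n$. For nearly noiseless targets, even interaction saves almost nothing.

**Proposition 5.5.** *Suppose $\mathcal Y=\mathcal X$ and $\Pr(Y\ne X)=\theta$. Every weakly exact interactive protocol for $n$ copies satisfies*
$$R/n\ge I(X;Y)-3(\Lambda-1)\theta.$$

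Proof: See Appendix C.

### 5.4 When Matching Can Be Made Exact

Return to general alphabets. A wrongly matched proposal resembles a draw from $P_{Y|Z}$. This suggests defining
$$\hat P_{Y|X=x}=\int P_{Y|Z=z}\,P_{Z|X}(dz|x),\qquad \Delta(x)=\log\operatorname*{ess\,sup}\frac{d\hat P_{Y|X=x}}{dP_{Y|X=x}},$$
with $\Delta(x)=\infty$ if absolute continuity fails.

**Proposition 5.6.** *Suppose $I(X;Y)$ and $\mathbb E\Delta(X)$ are finite. There are weakly exact protocols for $n$ copies, using at most one feedback bit, with*
$$\limsup R/n\le I(X;Y|Z)+\mathbb E\Delta(X).$$
*In particular, let $X$ be a scalar Gaussian, let $Z=X+\sigma_ZG$, and let the target add Laplace noise of scale $s$. Whatever the variance of $X$, the rate is at most*
$$1+\big(\sqrt2\,\sigma_Z/s+\sigma_Z^2/s^2\big)\log e.$$

Proof: See Appendix F.

Thus exact Laplace noise of any scale has bounded cost as the source widens. Exact Gaussian noise with $\sigma_Y<\sigma_Z$ has unbounded cost.

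## 6 Numerical Example

We evaluate the bounds at the Gaussian parameters of [1], omitting the truncation of the source: $X\sim\mathcal N(0,1)$, $\sigma_Z^2=0.01$ and $\sigma_Y^2=0.005$.

| Setting | Asymptotic bits per sample |
|---|---|
| Matching with vanishing error, $I(X;Y\vert Z)$ | $0.79$ |
| Optimal weakly exact one-way code | between $3.04$ and $3.33$ |
| Optimal strongly exact protocol, both directions counted | $3.83$ |

The lower value in the second row is the first bound in (7), which equals $\frac12\log26+(\log e)/2.08$. The upper value is $\frac12\log101$.

## 7 Conclusion

With decoder side information, exactness has a first-order cost. Under full support, strong exactness removes the entire Wyner–Ziv gain. Weak exactness leaves only a bounded gain for Gaussian targets finer than the side channel.

We do not obtain a single-letter formula for the weakly exact rate. The Gaussian bounds leave a constant gap per coordinate, and Theorem 5.4 covers one-way protocols only. Our weakly exact feedback schemes sample a residual law, and we make no claim about their running time.

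## Appendix A. Preliminaries

**Poisson representation** [4, 5]. Let $Q$ be $\sigma$-finite, and let $\{(Y_j,t_j)\}$ be a Poisson process with intensity $Q\times\mathrm{Leb}$ on $\mathcal Y\times\mathbb R_+$. For a probability measure $P\ll Q$ with density $r$, let $K$ minimize $t_j/r(Y_j)$. Then $Y_K\sim P$, and the minimum is $\mathrm{Exp}(1)$.

If $Q$ is a probability measure, index the points by increasing $t_j$. The $Y_j$ are then i.i.d. with law $Q$, and
$$\mathbb E[K|Y_K]\le1+r(Y_K).\tag{9}$$
Hence $\mathbb E\log K\le D(P\|Q)+\mathbb E_P\log(1+1/r)\le D(P\|Q)+1$. With the Elias gamma code, an exact sample from $P$ therefore costs on average at most
$$2D(P\|Q)+3\ \text{ bits}.\tag{10}$$
The receiver need not know $P$.

**Lemma A.1 (completion).** *Write $P_x=P_{Y|X=x}$. Suppose a protocol ends in acceptance or abort, and both parties know which. Suppose the measure $a_x(E)=\Pr(\text{accept},\,Y\in E\mid X=x)$ satisfies $a_x\le P_x$. For any shared probability measure $Q\gg P_x$, the protocol can be made weakly exact at an additional expected forward cost, given $x$, of at most*
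$$5+2\int\Big(\log\frac{dP_x}{dQ}\Big)_+d(P_x-a_x).$$

*Proof.* Let $\alpha=1-a_x(\mathcal Y)$. On abort, the encoder uses fresh randomness to send a sample from $(P_x-a_x)/\alpha$. The overall output law is $P_x$. The residual law is at most $P_x/\alpha$, so the cost follows from (10) and $\alpha\log(1/\alpha)\le1$. ∎

## Appendix B. Proof of Theorem 4.1

**Converse.** Given $(Z,W)$, the forward bits form a prefix-free description of $T$. Therefore
$$R_f\ge H(T|Z,W)\ge I(X;V|Z)\ge I(X;Y|Z).$$

For the total cost, (1) gives
$$R\ge\mathbb E[-\log P_{XZ}(A_V\times B_V)]\ge\mathbb E[-\log P_X(A_V)].\tag{11}$$
Let $\nu_{x,z}$ be the law of $V$ on inputs $(x,z)$, and put $\nu_z=\int\nu_{x,z}P_X(dx)$. This mixture uses the prior of $X$, not its posterior.

By full support, termination and strong exactness hold for $(P_X\times P_Z)$-almost every input. So for almost every $z$, the output map $g(\cdot,z)$ sends $\nu_z$ to $P_Y$. It sends $\nu_{x,z}$ to $P_x$ for $P_{XZ}$-almost every $(x,z)$.

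Given $W$, the leaf reached on $(x,z)$ has probability one under $\nu_{x,z}$ and probability $P_X(A_V)$ under $\nu_z$. By data processing,
$$\mathbb E[-\log P_X(A_V)\mid X=x,Z=z]=D(\nu_{x,z}\|\nu_z)\ge D(P_x\|P_Y).$$
Averaging in (11) gives $R\ge I(X;Y)$. Full support is preserved under products, so both bounds apply to $n$ copies.

**Achievability.** Put $I=I(X;Y)$ and $I'=I(Y;Z)$, so that $I-I'=I(X;Y|Z)$. Write $\imath$ for information densities of $n$-blocks. Fix $\delta>0$ and let $N=2^{\lceil n(I+\delta)\rceil}$.

The encoder selects $K$ by the Poisson representation with proposals from $P_Y^n$. By (9) and the law of large numbers, $\Pr(K>N)\to0$. It flags this event, and on it sends $K$ by the gamma code. With $\imath=\imath(X^n;Y_K)$,
$$\log K\le1+\imath_++\frac{K}{1+2^{\imath}}.$$
The last term has mean at most one, and $\imath/n$ is uniformly integrable. This branch therefore costs $o(n)$.

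Otherwise, a shared uniformly random bijection names the first $N$ proposals by strings of length $\log N$. Let $b=\min\{\log N,\lceil n(r_f+3\delta)\rceil\}$.

1. The encoder sends the first $b$ bits of the name of $K$. If $b=\log N$, the protocol ends.
2. The decoder lists all $j\le N$ with that prefix and with $\imath(Y_j;Z^n)\ge n(I'-\delta)$. It returns the remaining bits of the first listed name, or an arbitrary suffix if the list is empty.
3. The encoder confirms with one bit, or rejects and sends the correct suffix.

The output is always $Y_K$, so the protocol is strongly exact.

Suppose $b<\log N$. The list contains $K$ with probability tending to one. Each fixed proposal $Y_j$ is independent of $Z^n$, so it passes the threshold with probability at most $2^{-n(I'-\delta)}$. The names are independent of everything else. Since $r_f\ge I-I'$, the expected number of wrong entries is at most
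$$N2^{-b}2^{-n(I'-\delta)}\le2^{1-n\delta}.$$
Corrections thus cost $o(n)$. We obtain $R_f\le n(r_f+3\delta)+o(n)$ and $R_b\le\log N-b\le nr_b+1$. Let $\delta\to0$. ∎

## Appendix C. The Resampling Inequality

**Proof of Lemma 5.1.** The output is a function of $(V,Z)$. Hence $I(X;Y)\le I(X;V)+I(X;Z|V)$, and (1) gives (2).

Fix $V$, and put $c=P_{XZ}(A_V\times B_V)$. Let $f$ be the density of $P_{X|V}$ with respect to $P_X$, and let $q$ be the density of $Z$ given $V$. They are positive on $A_V$ and $B_V$ respectively.

The conditional law of $(X,Z)$ is $P_{XZ}$ restricted to the rectangle and divided by $c$. Its log-density with respect to $P_{X|V}\times P_{Z|V}$ is therefore
$$j(x,z)=\log\frac{p(z|x)}{c\,f(x)\,q(z)}.$$
It follows that
$$\log\frac{p(Z|X)}{p(Z|\tilde X)}=j(X,Z)+\big(-j(\tilde X,Z)\big)+\log f(X)-\log f(\tilde X).$$

The first two terms have integrable negative parts. Their means are $I(X;Z|V)$ and $D(P_{V\tilde XZ}\|P_{VXZ})$. The variables $\log f(X)$ and $\log f(\tilde X)$ have the same law, and are integrable because $I(X;V)<\infty$. Thus
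$$\mathbb E\log\frac{p(Z|X)}{p(Z|\tilde X)}=I(X;Z|V)+D(P_{V\tilde XZ}\|P_{VXZ}).$$
The map $(v,x,z)\mapsto(x,g(v,z))$ sends these two laws to $P_{\tilde XY}$ and, by weak exactness, to $P_{XY}$. Data processing gives (3). ∎

**Proof of Proposition 5.5.** Let $d_H$ denote Hamming distance. The right side of (3) is at most
$$(\log\Lambda)\,\mathbb E\,d_H(X^n,\tilde X^n)\le(\log\Lambda)\big(n\theta+\mathbb E\,d_H(\tilde X^n,Y^n)\big).$$
The variational formula for relative entropy gives
$$(\log\Lambda)\,\mathbb E\,d_H(\tilde X^n,Y^n)-D(P_{\tilde X^nY^n}\|P_{XY}^n)\le n\log(1+\theta(\Lambda-1)).$$
Hence $I(X^n;Z^n|V)\le2n\theta(\Lambda-1)\log e\le3n\theta(\Lambda-1)$. Now apply (2). ∎

## Appendix D. Gaussian Targets

### D.1 Interactive Converse

We work in nats until the last step. Put $\hat X=\mathbb E[X|V]$ and $k=\sqrt\kappa$. Define $u\ge0$ by
$$\mathbb E|X-\hat X|^2=d\sigma_Y^2u^2.$$

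**Proof Step 1: the side channel.** Let $S=\nabla_x\ln p(Z|X)$. Smoothness gives, for every $h$,
$$\ln p(Z|X+h)\ge\ln p(Z|X)+\langle S,h\rangle-\frac{|h|^2}{2\sigma_Z^2}.\tag{12}$$
Since $p(\cdot|X+h)$ integrates to one, $\mathbb E[e^{\langle S,h\rangle}|X]\le e^{|h|^2/(2\sigma_Z^2)}$. Average over $\pm h$, use $\cosh a\ge1+a^2/2$, and let $h\to0$ along each axis. This yields $\mathbb E|S|^2\le d/\sigma_Z^2$.

Now take $h=\tilde X-X$ in (12). Conditional independence gives
$$\mathbb E\langle S,X-\tilde X\rangle=\mathbb E\langle S,X-\hat X\rangle,\qquad \mathbb E|X-\tilde X|^2=2d\sigma_Y^2u^2.$$
By Cauchy–Schwarz,
$$\mathbb E\ln\frac{p(Z|X)}{p(Z|\tilde X)}\le d(ku+k^2u^2).\tag{13}$$

**Proof Step 2: the target channel.** Suppose $u\ge1$, and put $w=u-1$. Exactness gives $\mathbb E|Y-X|^2=d\sigma_Y^2$. By conditional independence and Minkowski's inequality,
$$\mathbb E|Y-\tilde X|^2=\mathbb E|Y-\hat X|^2+d\sigma_Y^2u^2\ge d\sigma_Y^2(w^2+u^2)=d\sigma_Y^2(1+2w+2w^2).$$

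By the maximum entropy property of the Gaussian, a law with second moment $d\sigma_Y^2m$ has divergence at least $\frac d2(m-1-\ln m)$ from $\mathcal N(0,\sigma_Y^2I_d)$. This expression increases for $m\ge1$. Apply it to $Y-\tilde X$, and use $1+2w+2w^2\le e^{2w}$, to get
$$D(P_{\tilde XY}\|P_{XY})\ge d(u-1)^2.\tag{14}$$

**Proof Step 3: combining the bounds.** For $u\ge1$, inequalities (3), (13) and (14) give
$$0\le\frac{I(X;Z|V)}d\le-(1-\kappa)u^2+(2+k)u-1.\tag{15}$$
Hence $u\le3/(1-\kappa)$. This also holds when $u<1$, so (5) follows.

The maximum of the quadratic in (15) is
$$\frac{4k+5k^2}{4(1-\kappa)}\le\frac{9k}{4(1-\kappa)}.$$
When $u<1$, (3) and (13) give $I(X;Z|V)\le2kd$, which obeys the same bound. Since $\frac94\log e<4$, inequality (2) gives the second bound in (6).

For the first bound, (1) and (5) give, in bits,
$$I_X(v_2)\le I(X;V)+I(X;X+\sqrt{v_2}\,G\mid V)\le R+\tfrac d2\log10\le R+2d.\qquad∎$$

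### D.2 One-Way Converse

Let $c(x,x')$ be the probability over $W$ that $x$ and $x'$ produce the same message. Given $X$, the variables $V$ and $Z$ are independent. The Bhattacharyya coefficient between the laws of $(V,Z)$ under $x$ and $x'$ is therefore
$$c(x,x')\int\sqrt{p(z|x)p(z|x')}\,dz\ \ge\ c(x,x')\,e^{-|x-x'|^2/(8\sigma_Z^2)}.$$
The inequality is the convexity in Definition 3.2, applied at the midpoint of $x$ and $x'$.

Processing can only increase this coefficient, and for the two output laws it equals $e^{-|x-x'|^2/(8\sigma_Y^2)}$. Since $1/v_1=1/\sigma_Y^2-1/\sigma_Z^2$, almost every pair satisfies
$$c(x,x')\le e^{-|x-x'|^2/(8v_1)}.$$
Jensen's inequality over $W$ gives
$$R\ge\mathbb E[-\log P_X(A_V)]\ge-\mathbb E\log\mathbb E[c(X,X')\mid X].$$
This proves the first inequality in (7).

The second is the bound of [20], whose proof is short. Write $N_x=\mathcal N(x,4v_1I_d)$. For any probability measure $\mu$, data processing gives, in nats,
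$$D\Big(N_x\,\Big\|\int N_{x'}P_X(dx')\Big)\le D(\mu\|P_X)+\int\frac{|x-x'|^2}{8v_1}\,\mu(dx').$$
Choose $\mu(dx')\propto e^{-|x-x'|^2/(8v_1)}P_X(dx')$ and average over $x$. The third inequality in (7) follows from (4). ∎

### D.3 Proof of Theorem 5.3

**One-way scheme.** Simulate $U\sim\mathcal N(X,v_1I_d)$ by the code of [4], and output $Y=\kappa Z+(1-\kappa)U$. Given $X$, the output is Gaussian with mean $X$ and coordinate variance
$$\kappa^2\sigma_Z^2+(1-\kappa)^2v_1=\sigma_Y^2.$$

**Localization.** Below, $C$ denotes absolute constants. For $a>0$, let $L=\lfloor X/a\rfloor$ coordinatewise. Each coordinate of $L-\lfloor X/a+G\rfloor$ is an integer with mean absolute value at most two, so it has bounded entropy. Therefore
$$H(L)\le I_X(a^2)+H(L\mid X+aG)\le I_X(a^2)+Cd.\tag{16}$$

If $\kappa\le1/2$, send $L$ with $a=\sigma_Y$. Then simulate the target by (10), with reference $\mathcal N(aL,\sigma_Y^2I_d)$. The cost is at most $I_X(\sigma_Y^2)+Cd$. This suffices by (4), because $v_2\le4\sigma_Y^2$.

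**Interactive scheme.** Now let $\kappa>1/2$. Scale so that $\sigma_Z=1$, and put
$$\beta=1-\kappa,\qquad s=\kappa-\kappa^2/2\in[3/8,1/2].$$
Let $\varphi_v$ be the density of $\mathcal N(0,vI_d)$. Every step uses fresh randomness, and every abort is announced.

1. The encoder sends $L$ with $a=1/\beta$. Both parties translate coordinates by $aL$, so that $|x|\le\sqrt d/\beta$. They abort with probability $1/d$ on a shared coin.
2. They share a unit-intensity Poisson process $\{(\zeta_j,t_j)\}$ on $\mathbb R^d\times\mathbb R_+$, with independent uniform $b$-bit labels. The decoder selects the $K$ minimizing $t_j/\varphi_1(\zeta_j-Z)$ and sends its label.
3. The encoder lists the points with that label, with $t_j\le d$ and with $|\zeta_j-x|\le2\sqrt d$. It aborts unless there is exactly one. Call its location $\zeta$.
4. Using (10) with reference $\mathcal N(0,I_d)$, the encoder sends
$$U\sim\mathcal N\big(\beta x-\tfrac\kappa2(\zeta-x),\ sI_d\big).$$
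It aborts if $|U-\beta x|>2\sqrt d$. The proposed output is $Y=\kappa Z+U$.
5. The encoder and decoder compute, respectively,
$$F_1=\beta|x|^2-2\langle U,x\rangle+|U|^2,\qquad F_2=2\kappa\langle Z,U\rangle-\kappa\beta|Z|^2.$$
The encoder sends $\lceil F_1/d\rceil$. The decoder accepts if $d\lceil F_1/d\rceil+F_2\le3d$, and aborts otherwise.

Expanding the squares gives
$$F_1+F_2=|Y-x|^2-\kappa|Z-x|^2.$$
So the test in Step 5 passes whenever $|Y-x|^2\le2d$. Conversely, acceptance always implies
$$\varphi_1(Z-x)\le e^{3d}\varphi_\kappa(Y-x).\tag{17}$$

**Correct matches.** Consider the ideal experiment in which $\zeta=\zeta_K$ and nobody aborts. There $\zeta=Z+G'$, and
$$Y-x=\tfrac\kappa2(Z-x)-\tfrac\kappa2G'+\sqrt s\,G\ \sim\ \mathcal N(0,\kappa I_d).$$
Accounting for the coin in Step 1, accepted correct matches contribute a density of at most $(1-1/d)\varphi_\kappa(y-x)$.

**Wrong matches.** A ball of radius $r\sqrt d$ has volume at most $(2\pi er^2)^{d/2}$. Hence, for *every* value of $Z$, the list contains a point other than $K$ with probability at most $2^{-b}e^{Cd}$.

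Given everything before Step 4, the density of $Y$ is at most $(2\pi s)^{-d/2}\le1$. For a fixed accepted output $y$, Step 4 confines $Z$ to a ball of radius $2\sqrt d/\kappa\le4\sqrt d$, and (17) bounds its density at every value that permits acceptance.

Integrating over $Z$, accepted wrong matches contribute a density of at most $2^{-b}e^{Cd}\varphi_\kappa(y-x)$. Choose $b$ to be a large constant multiple of $d$, so that both factors $2^{-b}e^{Cd}$ are at most $1/d$. The total accepted density is then at most $\varphi_\kappa(y-x)$, and Lemma A.1 applies.

**Abort probability.** We have $\Pr(t_K>d)\le e^{-d}$, since $\varphi_1\le1$. In the ideal experiment, $\zeta-x$, $U-\beta x$ and $Y-x$ are centered isotropic Gaussians with coordinate variances $2$, $\kappa$ and $\kappa$. Chebyshev's inequality gives $\Pr(\chi_d^2>2d)\le2/d$. Together with the coin and the chance of a wrong list entry, this bounds the abort probability by $\alpha(x)\le C/d$.

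**Coding cost.** Step 1 costs at most $I_X(v_2)+Cd$, by (16) and $v_2\le\beta^{-2}$. Steps 2–4 cost at most $Cd$, because the mean of $U$ has norm at most $2\sqrt d$. In Step 5 we have $|F_1|\le16d/\beta$, so the cost is at most $\log(1/\beta)+C$.

Finally, apply Lemma A.1 with $Q=\mathcal N(0,\beta^{-2}I_d)$. Here
$$\Big(\log\frac{dP_x}{dQ}(y)\Big)_+\le d\log\frac{\sqrt2}{\beta}+\frac{\log e}2\,\beta^2|y|^2.$$
The integral of the right side against $P_x-a_x$ is at most
$$\alpha(x)\,d\log\frac{\sqrt2}\beta+\frac{\log e}2\,\beta^2(|x|^2+d)\le C\Big(d+\log\frac1\beta\Big).$$
Summing the costs proves the theorem. ∎

## Appendix E. Proof of Theorem 5.4

The upper bound follows by simulating $F^n$ with the code of [4].

For the lower bound, first note that general auxiliary variables may be used in both minimizations. Suppose $U-X-Z$ and $Y-(U,Z)-X$ are Markov chains. Given $U$, draw $F(z)\sim P_{Y|U,Z=z}$ for each $z$. Then $(X,F(Z))$ has the law of $(X,Y)$, while $I(X;F)\le I(X;U)$ and $I(X;F|Z)\le I(X;U|Z)$.

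Fix a weakly exact one-way protocol and a rational $t$. By repeating the protocol independently, we may assume that $\ell=(1-t)n$ is an integer. Let $\pi$ be an independent uniform permutation of $\{1,\dots,n\}$, and define
$$J=\pi(\ell),\qquad U=(V,\pi,Z_{\pi(1)},\dots,Z_{\pi(\ell-1)}),\qquad U^+=(V,\pi,(Z_i)_{i\ne J}).$$
The variable $U$ is a function of $U^+$. Because the protocol is one-way, $U^+-X_J-Z_J$ is a Markov chain, and
$$R\ge I(X^n;V)=I(X^n;V|Z^n)+I(Z^n;V).\tag{18}$$

**Proof Step 1: the first term.** Subadditivity of $H(X^n|V,Z^n)$ gives
$$I(X^n;V|Z^n)\ge nI(X_J;U^+|Z_J).$$
The output $Y_J$ is a function of $(U^+,Z_J)$, and $(X_J,Y_J)\sim P_{XY}$. So $I(X_J;U^+|Z_J)$ is at least $R_{\rm WZ}$. It is also at least $I(X_J;U|Z_J)$.

**Proof Step 2: the second term.** Put
$$c_j=I(Z_{\pi(j)};V,\pi,Z_{\pi(1)},\dots,Z_{\pi(j-1)}).$$
The $c_j$ sum to $I(Z^n;V)$. They are nondecreasing, by symmetry and because conditioning reduces entropy. Hence
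$$I(Z^n;V)\ge(n-\ell)c_\ell=tn\,I(Z_J;U).$$
Weight the two bounds of Step 1 by $1-t$ and $t$, and substitute into (18). This gives
$$R/n\ge(1-t)R_{\rm WZ}+t\,I(X_J;U).\tag{19}$$

**Proof Step 3: $U$ nearly simulates the target.** Let $\mathcal K=\{\pi(1),\dots,\pi(\ell)\}$, so that $(U,Z_J)$ is equivalent to $(V,\pi,Z_{\mathcal K})$. Draw $\tilde X^n$ from the law of $X^n$ given these variables, conditionally independently of everything else.

Fix $\pi$. The triples $(X^n,V,Z_{\mathcal K})$ and $(\tilde X^n,V,Z_{\mathcal K})$ have the same law. Given the first, the remaining side information has law $\prod_{i\notin\mathcal K}p(z_i|x_i)$. Given the second, its law is a mixture of such products. The likelihood ratio is therefore at most $\Lambda^{tn}$. Data processing and weak exactness give
$$D(P_{\tilde X^nY^n|\pi}\|P_{XY}^n)\le tn\log\Lambda.\tag{20}$$

Divergence from a product law is at least the sum of the coordinate divergences. The conditional law in (20) depends on $\pi$ only through $\mathcal K$, and $J$ is uniform on $\mathcal K$. By convexity,
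$$D(P_{\tilde X_JY_J}\|P_{XY})\le\frac{t\log\Lambda}{1-t}.$$

The triple $(\tilde X_J,Z_J,U)$ has the law of $(X_J,Z_J,U)$, and $Y_J-(U,Z_J)-\tilde X_J$ is a Markov chain. Thus
$$I(X_J;U)\ge R_{\rm nb}\Big(\frac{t\log\Lambda}{1-t}\Big).$$
With (19), this proves (8) for rational $t$. Since $R_{\rm nb}(\cdot)$ is nonincreasing, approximation from below gives every $t$.

**Proof Step 4: the equality condition.** Compactness gives $R_{\rm nb}(\varepsilon)\to R_{\rm nb}$ as $\varepsilon\to0$. If $R_{\rm nb}>R_{\rm WZ}$, a small $t$ in (8) therefore gives $R_{\rm ex}>R_{\rm WZ}$. If $R_{\rm nb}=R_{\rm WZ}$, letting $t\to0$ gives equality.

In the equality case, a minimizer for $R_{\rm nb}$ has $I(F;Z)=0$, since $I(X;F)=I(X;F|Z)+I(F;Z)$. If the vectors $p(\cdot|x)$ are linearly independent, this forces $P_{X|F}=P_X$. The decoder can then generate $F$ alone. ∎

**Rényi relaxation.** Let $\bar P$ be the protocol's law of $(X^n,Y^n)$, and suppose $D_\alpha(\bar P\|P_{XY}^n)=o(n)$. The variational formula for Rényi divergence gives, for every $\mu$,
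$$D(\mu\|P_{XY}^n)\le\frac\alpha{\alpha-1}D(\mu\|\bar P)+D_\alpha(\bar P\|P_{XY}^n).$$
Take $\ell=\lfloor(1-t)n\rfloor$. The right side of (20) becomes $\frac\alpha{\alpha-1}tn\log\Lambda+o(n)$. In Step 1, the law of $(X_J,Y_J)$ tends to $P_{XY}$. Compactness absorbs the vanishing terms, and Step 4 again gives a strict gap.

## Appendix F. Proof of Proposition 5.6

Use $K$, $N$, $I$ and $I'$ from Appendix B. Give the proposals independent uniform labels of length
$$b=\lceil n(I-I'+\mathbb E\Delta(X)+4\delta)\rceil.$$
Take $n$ large enough that $\eta=2^{1-n\delta}<1$. The encoder aborts in any of three cases:

- $K>N$;
- $\sum_i\Delta(x_i)>n(\mathbb E\Delta(X)+\delta)$;
- an independent coin of probability $\eta$ comes up.

Otherwise it sends the label of $K$. The decoder lists all $j\le N$ with that label and with $\imath(Y_j;Z^n)\ge n(I'-\delta)$. It accepts if the list has exactly one entry, and reports its decision with one bit.

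Given $x^n$, accepted correct matches contribute at most $(1-\eta)P_{Y^n|x^n}$. If the second abort condition holds, nothing is accepted. Otherwise, by Markov's inequality, wrong matches give a set $E$ probability at most
$$
\begin{aligned}
N2^{-b}\int_E\Pr\big(\imath(y;Z^n)\ge n(I'-\delta)\mid x^n\big)\,P_Y^n(dy)
&\le N2^{-b-n(I'-\delta)}\,\hat P_{Y^n|x^n}(E)\\
&\le\eta\,P_{Y^n|x^n}(E).
\end{aligned}
$$
Lemma A.1 therefore applies, with $Q=P_Y^n$.

The abort probability tends to zero, by the law of large numbers and the estimates of Appendix B. Uniform integrability of $\imath(X^n;Y^n)/n$ then makes the completion cost $o(n)$. Letting $\delta\to0$ proves the first claim.

For the Laplace target, draw $X^*$ from $P_{X|Z}$, independently of $X$ given $Z$. Then $X^*-X$ is a centered Gaussian with variance at most $2\sigma_Z^2$. Shifting a Laplace density by $h$ changes it by a factor of at most $e^{|h|/s}$. By Jensen's inequality,
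$$\mathbb E\Delta(X)\le\log\mathbb Ee^{|X^*-X|/s}\le1+\frac{\sigma_Z^2}{s^2}\log e.$$
By convexity of relative entropy,
$$I(X;Y|Z)\le\mathbb E\,D\big(P_{Y|X}(\cdot|X)\,\|\,P_{Y|X}(\cdot|X^*)\big)\le\frac{\sqrt2\,\sigma_Z}s\log e.$$
Adding the two bounds proves the second claim. ∎
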